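\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\allowdisplaybreaks

\title{The Critical Reward Drift for Incentivized Exploration\\ in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study incentivized exploration when myopic players rate arms by linear regression on $d$ features, and a compensation $x$ may inflate their feedback by up to $lx$. With independent arms, every drift coefficient $l$ is known to be tolerable. We show that features create a sharp threshold. If the available arms may depend on the history, sublinear regret and compensation are achievable if and only if $l\le 1+1/d$. Just below this threshold, for $d\ge2$, the optimal regret is sublinear but polynomially larger than $\sqrt T$. For every $l<1$ we obtain $\widetilde{\mathcal O}(\sqrt T)$ regret and compensation, and we show that a factor exponential in $l^2d$ is unavoidable. If the sequence of available arms is fixed in advance, the threshold disappears.
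\end{abstract}

\section{Introduction}

A platform that recommends products learns their quality from the customers who try them. The platform (the principal) benefits from exploration, whereas each customer (a player) prefers the product (the arm) with the best current rating. The principal can resolve the conflict by paying the player the difference between the top rating and the rating of the arm it wants tried \cite{frazier,wanghuang}.

Paid customers, however, tend to write kinder reviews. Liu, Wang, Shen, Liu and Chen \cite{drift} modeled this effect as \emph{reward drift}: a compensation $x$ raises the feedback by at most $lx$. This closes a loop in which ratings determine payments, payments bias the feedback, and the feedback determines the next ratings. They proved that with independent arms the loop is benign. For every $l$, UCB has logarithmic regret and compensation, and drift costs at most a factor $(l+1)^2$.

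Their proof uses the fact that inflated feedback on one arm changes the rating of that arm only. Recommender systems usually predict ratings from features, and then this is false. Inflated feedback on one arm can \emph{lower} the rating of another, which then needs a larger payment and receives more inflated feedback in turn. Does compensation still work?

In this paper we answer this question for linear rewards and players who use ridge regression. Each player chooses from a menu of arms. We call the menus adaptive if they may depend on the history, as happens when sellers react to ratings, and oblivious otherwise. Our main result is that with adaptive menus, compensation works exactly when $l\le1+1/d$. Table~\ref{tab} gives the full picture.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|c|}
\hline
Menus & Drift coefficient & Bound & Theorem\\
\hline
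adaptive & $l>1+\frac1d$ & $\Omega(T)$ & \ref{thm:main}\\
adaptive & $l=1+\frac1d$ & $o(T)$ & \ref{thm:main}\\
adaptive & $l<1+\frac1d$ & $\mathcal O(T^{1-\nu})$ & \ref{thm:main}\\
adaptive & $l>1+\frac1{2d-1}$, $d\ge2$ & $\Omega(T^{1/2+\nu'})$ & \ref{thm:pump}\\
\hline
adaptive & $l<1$ & $\exp\big(\mathcal O(dl^2\log\frac1{l(1-l)})\big)\sqrt T$ & \ref{thm:sqrt}\\
one fixed menu & $l\le1$ & $\exp\big(\Omega(dl^2)\big)\sqrt T$ for large $dl^2$ and $T$ & \ref{thm:exp}\\
\hline
oblivious & any $l$ & $o(T)$ & \ref{thm:obl}\\
\hline
\end{tabular}
\caption{Upper bounds hold for regret plus compensation, and lower bounds for regret alone. Here $\nu,\nu'>0$ depend on $d$ and $l$. The two $\sqrt T$ rows omit factors polynomial in $d$ and $\log T$.}
\label{tab}
\end{table}

The threshold has a geometric source. If an arm is bought at price $x$, its feedback can only confine its mean to an interval of length $lx$. The centroid of a convex set in $\R^d$ is never further from the top, in any direction, than $\frac d{d+1}$ times the width. So when $l\le1+1/d$, the centroid of the plausible parameters regards every arm worth paying for as underrated. Paid feedback then moves the players toward one common point, and this cannot go on for long. Above the threshold, the biases on different arms can cancel forever.

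\subsection{Related Work}

Incentivized exploration with payments was introduced in \cite{frazier}, and its non-Bayesian form in \cite{wanghuang}. The drift model of \cite{drift} has been extended to non-stationary bandits \cite{nonstat} and Lipschitz bandits \cite{lip}. In those extensions ratings are still per-arm averages, and no threshold in $l$ appears. Payments in linear bandits were studied in \cite{kannan,agrawal,gap} with unbiased feedback. In particular, \cite{gap} obtains $\mathcal O(d\sqrt T\log T)$ regret and compensation with players who use ridge regression. Our model combines these players with the drift of \cite{drift}. We know of no earlier bound for the combination.

Drift is also related to corruption and misspecification. Linear bandits with a known corruption budget admit regret $\widetilde{\mathcal O}(d\sqrt T+d\cdot\text{budget})$ \cite{he}, but our budget is generated by the algorithm and may be linear in $T$. Under gap-adjusted misspecification, the error on an arm is proportional to its true gap, and the $\sqrt T$ guarantees of \cite{gam1,gam2,gam3} need a ratio of $\mathcal O(1/\sqrt d)$ or less. Our error is proportional to the gap that the \emph{players perceive}, which depends on all earlier errors.

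We borrow several tools. The least-squares recursion in Lemma~\ref{lem:energy} is classical \cite{laiwei}. The counting in Lemma~\ref{lem:width} follows the eluder argument of \cite{russo}. Lemma~\ref{lem:tri} is a sequential version of the tensor-power method of \cite{alon,barvinok}, with the ellipsoid update of \cite{khachiyan}. Centroids and volumes of thickened sets are familiar from contextual search \cite{lobel,steiner}. Theorem~\ref{thm:exp} adapts the nearly orthogonal construction of \cite{du,lsw}.

\section{Model, Notation, and Algorithm}

Let $\B$ be the Euclidean unit ball of $\R^d$. An arm $a$ has a known feature vector $\phi_a\in\B$ and a known offset $o_a\in[-1,1]$, such as minus its price. Write $\mu_\theta(a)=o_a+\ip{\theta}{\phi_a}$. The mean reward is $\mu=\mu_{\theta^*}$ for an unknown $\theta^*\in\B$.

In round $t=1,\dots,T$, a finite nonempty menu $A_t$ is revealed and an arm $I_t\in A_t$ is pulled. \emph{Adaptive} menus may depend on the earlier rounds. \emph{Oblivious} menus form an arbitrary sequence, fixed in advance and unknown to the principal. Let $\phi_t=\phi_{I_t}$ and let $y_t$ be the feedback. The players compute
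\[
V_t=\mathrm{Id}+\sum_{s<t}\phi_s\phi_s^\top,\qquad
\hat\theta_t=V_t^{-1}\sum_{s<t}(y_s-o_{I_s})\phi_s .
\]
The \emph{rating} $\bar\mu_t(a)$ is the projection of $\mu_{\hat\theta_t}(a)$ onto $[-2,2]$, the range of possible means. The greedy choice is $G_t\in\arg\max_{a\in A_t}\bar\mu_t(a)$. The principal selects $I_t$ and pays
\[
x_t=\bar\mu_t(G_t)-\bar\mu_t(I_t)\in[0,4].
\]
Everyone then observes $y_t=\mu(I_t)+b_t+\xi_t$, where $b_t=f_{t,I_t}(x_t)$ is the drift. The noise $\xi_t$ is centered and $1$-sub-Gaussian given everything that precedes it.

\begin{assumption}
Each unknown drift function $f_{t,a}$ is non-decreasing and $l$-Lipschitz, and vanishes at $0$. It may depend on the earlier rounds.
\end{assumption}

This is the condition of \cite{drift}, imposed on each arm. It gives $0\le b_t\le lx_t$. Among our lower bounds, only Theorem~\ref{thm:exp} uses different drift functions for different arms in the same round. The principal knows $l$ and $T\ge5$. With $\Delta_t=\max_{a\in A_t}\mu(a)-\mu(I_t)$, the regret and compensation are
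\[
R(T)=\sum_{t=1}^T\Delta_t,\qquad C(T)=\sum_{t=1}^Tx_t .
\]

We write $z_+=\max(z,0)$ and $\|u\|_V^2=u^\top Vu$. The letter $c$ denotes a positive absolute constant that may change between occurrences. For $\theta\in\B$, put
\[
e_t(\theta)=\ip{\hat\theta_t-\theta}{\phi_t},\qquad
\bar e_t(\theta)=\bar\mu_t(I_t)-\mu_\theta(I_t),\qquad
W_t(\theta)=\|\hat\theta_t-\theta\|_{V_t}^2 .
\]
We omit the argument when $\theta=\theta^*$. Also let $w_t=\|\phi_t\|^2_{V_t^{-1}}\le1$. Since $|\mu_\theta|\le2$, and since $x_t>0$ forces $\bar\mu_t(I_t)<2$,
\begin{equation}\label{eq:clip}
\begin{gathered}
\bar e_t(\theta)\text{ lies between $0$ and }e_t(\theta),\\
\text{and if $x_t>0$ and $e_t(\theta)>0$, then }e_t(\theta)=\bar e_t(\theta)\le4 .
\end{gathered}
\end{equation}

The principal keeps a set of parameters that are consistent with some admissible drift. For each $u\in2\B$, define two sequences of weights,
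\[
\omega_s^{1,u}=\operatorname{sgn}\ip u{\phi_s}\,\big(|\ip u{\phi_s}|-lx_s\big)_+,\qquad
\omega_s^{2,u}=\frac{\ip{u-\hat\theta_s}{\phi_s}}{1+w_s}.
\]
The first compares two candidate parameters. The second compares a candidate with the players' estimate. Let $\beta=30d\log T$. Define $\Theta_t$ as the set of $\theta\in\B$ such that, for all these sequences $\omega$ and all $1\le r\le q<t$,
\begin{equation}\label{eq:test}
\sum_{s=r}^q\omega_s\big(\mu_\theta(I_s)-y_s\big)\le\sum_{s=r}^q\Big(lx_s(-\omega_s)_++\frac{\omega_s^2}4\Big)+\beta .
\end{equation}
Each constraint is linear in $\theta$. Hence the sets $\Theta_t$ are compact, convex and decreasing. Algorithm~\ref{alg} explores only if some plausible mean exceeds the top rating by more than a tolerance $\tau\ge0$.

\begin{algorithm}[ht]
\caption{Incentivized Optimism with Drift Tests}\label{alg}
\For{$t=1,\dots,T$}{
Let $U_t=\max\{\mu_\theta(a):\theta\in\Theta_t,\ a\in A_t\}$, with $U_t=-\infty$ if $\Theta_t$ is empty\;
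\eIf{$U_t>\bar\mu_t(G_t)+\tau$}
{(exploration round) select an arm $I_t$ attaining $U_t$, and pay $x_t$\;}
{(greedy round) select $I_t=G_t$, and pay nothing\;}
Observe $y_t$ and form $\Theta_{t+1}$\;
}
\end{algorithm}

\section{Regret and Compensation Analysis}

We begin with three lemmas that hold for any rule of selecting arms. They are proved in the supplementary material.

\begin{lemma}\label{lem:good}
With probability at least $1-2/T$, we have $\theta^*\in\Theta_{T+1}$ and $\max_t|\xi_t|\le\sqrt{5\log T}$.
\end{lemma}

We call this the \emph{good event}, and we prove all upper bounds on it. Its complement adds at most $16$ to $\E(R(T)+C(T))$. Put
\[
\Lambda=1+2\beta+\big(2+4l+\sqrt{5\log T}\big)^2d\log(1+T).
\]

\begin{lemma}\label{lem:energy}
On the good event, for all $1\le r\le t\le T+1$ and every $\theta\in\Theta_t$,
\begin{align}
W_t(\theta)+\frac14\sum_{s=r}^{t-1}e_s(\theta)^2&\le W_r(\theta)+\Lambda+2l\sum_{s=r}^{t-1}x_s\,e_s(\theta)_+,\label{eq:energy}\\
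W_t(\theta)+\frac18\sum_{s<t}e_s(\theta)^2&\le2\Lambda+8l^2\sum_{s<t}x_s^2 .\label{eq:crude}
\end{align}
\end{lemma}

By \eqref{eq:energy}, paying for an arm that $\theta$ regards as underrated uses up the potential $W(\theta)$. It is essential that this holds for every plausible $\theta$ and not only for $\theta^*$.

Let $\delta_t=\max_{\theta,\theta'\in\Theta_t}\ip{\theta-\theta'}{\phi_t}$ be the uncertainty about the pulled arm. For $\kappa>1$ define
\[
M(d,\kappa)=\min\Big\{\kappa^{2k}:\ k\in\{1,2,\dots\},\ \ \kappa^{2k}>5k^2\tbinom{d+k-1}{k}\Big\}<\infty .
\]
The next lemma says that $\delta_t$ rarely exceeds $lx_t$ by much. The factor $\kappa$ can be arbitrarily close to $1$, which is what allows an exact threshold.

\begin{lemma}\label{lem:width}
On the good event, for $\kappa>1$ and $0<\varepsilon\le2$, the number of rounds with $\delta_t>\kappa lx_t+\varepsilon$ is at most $35\,d\beta\kappa^2M(d,\kappa)\,\varepsilon^{-2}\log(4\kappa/\varepsilon)$.
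\end{lemma}

On the good event $U_t\ge\max_{a\in A_t}\mu(a)$. Algorithm~\ref{alg} therefore satisfies
\begin{align}
&U_t>\bar\mu_t(I_t)+x_t+\tau,\quad \Delta_t\le U_t-\mu(I_t)\le\delta_t&&\text{in exploration rounds},\label{eq:explore}\\
&x_t=0,\quad \Delta_t\le\tau+|e_t|&&\text{in greedy rounds}.\label{eq:greedy}
\end{align}

\subsection{The critical drift}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and let the menus be adaptive.
\begin{enumerate}
\item[(i)] If $l>1+1/d$, then every algorithm has, on some noiseless instance,
\[
\E(R(T))\ge\frac1{d+1}\Big(1-\frac{1+1/d}{l}\Big)T .
\]
\item[(ii)] If $l\le1+1/d$, then Algorithm~\ref{alg} with a suitable $\tau=\tau(d,l,T)$ has $\E(R(T)+C(T))=o(T)$, uniformly over instances. If $l<1+1/d$, the bound is $\mathcal O(T^{1-\nu})$, where $\nu>0$ and the implied constant depend only on $d$ and $l$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $v_0,\dots,v_d\in\R^d$ be unit vectors forming a regular simplex. Thus $\sum_jv_j=0$ and $\ip{v_i}{v_j}=-1/d$ for $i\ne j$. Risky arm $j$ has feature $v_j$ and offset $0$. A safe arm has feature $0$ and offset $\rho=(1+1/d)/l<1$. Draw $\theta^*$ uniformly from $\{v_0,\dots,v_d\}$.

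The menu consists of the safe arm and the risky arm $j$ that minimizes $\ip{\hat\theta_t}{v_j}$, with ties broken by index. This minimum is at most $0$, so pulling $j$ costs $x_t\ge\rho$. Use the drift function $\min\{lx,\,1-\ip{\theta^*}{v_j}\}$. Since $l\rho=1+1/d$, the risky arm always yields feedback $1$. The safe arm is unpaid and yields $\rho$. The whole history is therefore independent of $\theta^*$.

Pulling the safe arm has expected regret $\frac{1-\rho}{d+1}$. Pulling the risky arm has expected regret $\frac d{d+1}(\rho+\frac1d)\ge\frac1{d+1}$. So some value of $\theta^*$ gives the stated bound.

\medskip
(ii) Fix $0<\tau\le1/2$, and put
\[
\zeta=1-\frac{ld}{d+1}\ge0,\qquad \eta=\frac{\max(\zeta,\tau)}{100}.
\]
Let $X_t$ be the sum of $(x_s+\tau)^2$ over exploration rounds $s<t$. We will bound $X_{T+1}$, using $l\le2$ throughout.

Call an exploration round \emph{narrow} if $\delta_t\le(1+\eta)lx_t+\eta\tau$, and \emph{wide} otherwise. By Lemma~\ref{lem:width}, the number $m$ of wide rounds is at most $\tau^{-3}\log T$ times a constant depending on $d$ and $\eta$.

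\emph{Phases.} Let $S_t=\Theta_t+\tau\B$. We split the rounds into phases, for the analysis only. A phase starting at $r$ ends at the last $q\le T$ with $\vol(S_q)>(1-\eta^d)\vol(S_r)$. Every $S_t$ contains a ball of radius $\tau$ and lies in $2\B$. Hence there are at most
\[
J=1+d\eta^{-d}\log(2/\tau)
\]
phases. Fix a phase $[r,q]$, and let $\theta^\circ$ be the centroid of its \emph{last} set $\Theta_q$.

\emph{In narrow rounds, $\theta^\circ$ regards the pulled arm as underrated.} Let $t\in[r,q]$ be narrow. Shrink $S_t$ by the factor $\eta$ about a point of $S_t$ that maximizes $\ip{\cdot}{\phi_t}$. The result is a subset of $S_t$ of volume $\eta^d\vol(S_t)$. It must meet $S_q$, because $S_q\subseteq S_t\subseteq S_r$ and so $\vol(S_q)>(1-\eta^d)\vol(S_t)$.

The function $\ip{\cdot}{\phi_t}$ varies by at most $\delta_t+2\tau$ on $S_t$. Adding $\tau\B$ raises its maxima over $\Theta_t$ and $\Theta_q$ by the same amount. Therefore
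\[
\max_{\theta\in\Theta_q}\mu_\theta(I_t)\ge U_t-\eta(\delta_t+2\tau).
\]
We now apply the centroid inequality (Fact~\ref{fact:centroid}) to $\Theta_q\subseteq\Theta_t$, and then use narrowness:
\[
\mu_{\theta^\circ}(I_t)\ge U_t-\Big(\frac d{d+1}+\eta\Big)\delta_t-2\eta\tau
\ge U_t-(1-\zeta+6\eta)x_t-4\eta\tau .
\]
Together with \eqref{eq:explore}, this gives
\[
-\bar e_t(\theta^\circ)\ge(1-4\eta)\tau+(\zeta-6\eta)x_t\ge\eta(x_t+\tau).
\]
The last step is equivalent to $(7\eta-\zeta)x_t\le(1-5\eta)\tau$. If $\zeta\ge\tau$, the left side is nonpositive. Otherwise it is at most $28\eta=0.28\tau$, while the right side is at least $0.95\tau$. By \eqref{eq:clip},
\begin{equation}\label{eq:under}
e_t(\theta^\circ)\le-\eta(x_t+\tau).
\end{equation}

\emph{The cost of a phase.} Since $\theta^\circ\in\Theta_r$, inequality \eqref{eq:crude} gives $W_r(\theta^\circ)\le2\Lambda+32X_r$. Apply \eqref{eq:energy} to $\theta^\circ\in\Theta_q$ on the rounds $r,\dots,q-1$. The term $2lx_se_s(\theta^\circ)_+$ vanishes in greedy rounds, and by \eqref{eq:under} also in narrow rounds. In wide rounds it is at most $64$, by \eqref{eq:clip}. The wide rounds and round $q$ each add at most $25$ to $X$. Hence
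\[
\frac{\eta^2}4\big(X_{q+1}-X_r-25(m+1)\big)\le3\Lambda+32X_r+64m .
\]
So a phase multiplies $X+\Lambda+m$ by at most $c\eta^{-2}$, and
\[
X_{T+1}\le(c\eta^{-2})^J(\Lambda+m)\le\tau^{-\alpha_0}\log^2T .
\]
Here $\alpha_0$ depends only on $d$ and $\eta$, and we used $\tau\le1/2$ to absorb constants.

\emph{Regret and compensation.} There are at most $X_{T+1}/\tau^2$ exploration rounds, and each adds at most $8$ to $R(T)+C(T)$. By \eqref{eq:greedy}, \eqref{eq:crude} and the Cauchy--Schwarz inequality, the greedy rounds add at most $\tau T+\sqrt{T(16\Lambda+256X_{T+1})}$. Thus, for some $\alpha=\alpha(d,\eta)>0$,
\[
\E(R(T)+C(T))\le\tau T+\tau^{-\alpha}\sqrt T\log T .
\]
For each fixed $\tau$ this is $\tau T+o(T)$. Letting $\tau$ tend to $0$ slowly enough gives $o(T)$. If $\zeta>0$, then $\eta$ and $\alpha$ do not depend on $\tau$ once $\tau\le\zeta$. For large $T$, the choice $\tau=T^{-1/(2\alpha+2)}$ then gives $\mathcal O(T^{1-1/(2\alpha+2)}\log T)$.
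\end{proof}

\subsection{Slow learning below the critical drift}

In the proof above, each phase multiplies the accumulated cost by a constant. This growth really occurs. Near the threshold, the menus can drive the players' estimate back and forth, and the data from each pass make the next pass longer.

\begin{theorem}\label{thm:pump}
Let $d\ge2$ and $l>1+\frac1{2d-1}$. There is $\nu'=\nu'(d,l)>0$ such that, for all large $T$, every algorithm has $\E(R(T))\ge T^{1/2+\nu'}$ on some noiseless instance with adaptive menus.
\end{theorem}

\begin{proof}
The hypothesis says that $\frac1l+\frac1{2d}<1$. Choose $\bar p\in(\frac12,1)$ and $\rho<1$ with $\frac1l+\frac{\bar p}d<\rho$. Then choose $0<\lambda\le\frac1{2d}$ so small that
\begin{equation}\label{eq:small}
\bar p+2\lambda^2\le\min\Big\{1,\,d\Big(\rho-\frac1l\Big)\Big\},\qquad
\frac{1-\bar p}{1-\lambda}\le\frac12,\qquad
\gamma:=(1-\lambda)^2\,\frac{d-1/2}{d-\bar p}>1 .
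\end{equation}
Implied constants in this proof depend on $d$ and $l$.

\emph{Nested simplices.} Write $\theta=(\theta_1,\theta_\perp)\in\R\times\R^{d-1}$. Let $v_1,\dots,v_d\in\R^{d-1}$ be unit vectors forming a regular simplex. Define the affine functions
\[
p_1=2\theta_1,\qquad p_{j+1}=\frac{1-p_j}{1-\lambda},\qquad
p_{j,i}=\frac1d\big(p_j+\lambda^{-j}\ip{v_i}{\theta_\perp}\big).
\]
The functions $1-p_j,p_{j,1},\dots,p_{j,d}$ are the barycentric coordinates of a simplex $P_j$. On $P_1$ we have $0\le\theta_1\le\frac12$ and $\|\theta_\perp\|\le(d-1)\lambda$, so $P_1\subseteq\B$. On $P_{j+1}$ we have $\lambda\le p_j\le1$ and $\lambda^{-j}\ip{v_i}{\theta_\perp}\ge-\lambda$, so $P_{j+1}\subseteq P_j$.

Put $h_j=\lambda^{j+1}$. Let $(j,i)$ be the risky arm whose mean under $\theta$ is $h_jp_{j,i}(\theta)$. Its feature is $\frac\lambda d(\lambda^jg_j,v_i)$, where $g_j=\pm2(1-\lambda)^{1-j}$ is the slope of $p_j$. Since $\lambda^j|g_j|\le1$, the feature has squared norm at most $2\lambda^2/d^2$. The offset does not depend on $i$, and it lies in $[-1,1]$ because $|p_j(0)|\le|g_j|$.

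\emph{Menus.} Play proceeds in stages $j=1,2,\dots$, each made of sweeps. A sweep runs through $i=1,\dots,d$. For each $i$ it offers arm $(j,i)$ together with a safe arm, of feature $0$ and offset $\rho h_j$, until $(j,i)$ is pulled. The stage ends after the first sweep that leaves $\hat p:=p_j(\hat\theta)\ge\bar p$. Pulls of the safe arm do not change $\hat\theta$. We first follow $\hat\theta$ on the assumption that risky arms yield feedback $h_j$, and then show that this feedback is admissible.

Since $\sum_iv_i=0$, between sweeps the matrix $V$ is block diagonal and $\hat\theta_\perp=0$. On the line $\theta_\perp=0$, in the variable $p=p_j$, the ridge objective is $Q(p-\hat p)^2$ plus a constant, where $Q=V_{11}/g_j^2$. A sweep adds $h_j^2(p-d)^2/d$ to the objective. So it increases $Q$ by $h_j^2/d$ and preserves $Q(d-\hat p)$.

Suppose a sweep starts with $\hat p\in[0,\bar p)$. Then all its risky arms have rating $h_j\hat p/d$, and residuals in $[0,h_j]$. At any point of the sweep, $\hat\theta$ has moved by $V^{-1}$ times the sum of the pulled features weighted by these residuals. Since $V\succeq\mathrm{Id}$, the rating of each arm $(j,i)$ has moved by at most $2\lambda^2h_j/d$. By \eqref{eq:small}, these ratings stay at most $(\rho-1/l)h_j$, and the sweep ends with $\hat p\le1$. By induction, every stage starts with $\hat p\in[0,\frac12]$ and ends with $\hat p\in[\bar p,1]$.

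A risky pull in stage $j$ therefore costs at least $h_j/l$. For every $\theta^*\in P_j$, the drift function $\min\{lx,\,h_j(1-p_{j,i}(\theta^*))\}$ then produces feedback $h_j$, as assumed. Because the simplices are nested, all $\theta^*\in P_j$ give the same law of the history up to the end of stage $j$.

\emph{Length of the stages.} A stage multiplies $Q$ by at least $\frac{d-1/2}{d-\bar p}$. Passing from $p_j$ to $p_{j+1}$ multiplies it by $(1-\lambda)^2$. So stage $j$ starts with $Q\ge\gamma^{j-1}/4$, and it needs $\Omega((\gamma/\lambda^2)^j)$ sweeps. Consequently, within $T$ rounds play does not go beyond a stage $J=\mathcal O(\log T)$ that satisfies
\[
h_J=\Omega(T^{-\chi}),\qquad \chi=\frac{\log(1/\lambda)}{\log(\gamma/\lambda^2)}<\frac12 .
\]

\emph{Regret.} For $\theta^*\in P_J$, some stage $j\le J$ occupies at least $T/J$ rounds in expectation. Now draw $\theta^*$ uniformly from the vertices of $P_j$, and offer only a safe arm after stage $j$. Throughout stage $j$ the history is independent of $\theta^*$. The offered risky arm has mean $h_j$ with probability $\frac1{d+1}$, and mean $0$ otherwise. Either choice has expected regret at least $h_j\min\{1-\rho,\rho d\}/(d+1)$. The total is $\Omega(T^{1-\chi}/\log T)$, so any $\nu'\in(0,\frac12-\chi)$ will do.
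\end{proof}

\subsection{Square-root regret and its price}

For $l<1$ the true parameter can play the role of the centroid, and no phases are needed. Put $\psi(l)=l^2\log\frac1{l(1-l)}$.

\begin{theorem}\label{thm:sqrt}
For $0<l<1$ and adaptive menus, Algorithm~\ref{alg} with $\tau=0$ satisfies
\[
\E(R(T)+C(T))\le c\,d^2e^{c\,d\,\psi(l)}\sqrt{T\log^3(dT)} .
\]
\end{theorem}

\begin{proof}
Let $\kappa=\min\{\frac{1+l}{2l},6\sqrt d\}$, so that $\kappa>1$ and $1-\kappa l\ge\frac{1-l}2$. Let $M=M(d,\kappa)$ and $\varepsilon_t=(\delta_t-\kappa lx_t)_+\le2$. By Lemma~\ref{lem:width},
\[
\sum_t\varepsilon_t^2\le1+\int_{T^{-1/2}}^22\varepsilon\,\#\{t:\varepsilon_t>\varepsilon\}\,d\varepsilon\le c\,d^3M\log^3(dT).
\]
In an exploration round, \eqref{eq:explore} gives $x_t\le\delta_t-\bar e_t\le\kappa lx_t+\varepsilon_t-\bar e_t$. Hence
\begin{equation}\label{eq:pay}
\frac{1-l}2\,x_t\le\varepsilon_t-\bar e_t .
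\end{equation}
If $x_t>0$ and $e_t>0$, then \eqref{eq:clip} and \eqref{eq:pay} give $e_t\le\varepsilon_t$ and $x_t\le2\varepsilon_t/(1-l)$. So $x_t(e_t)_+\le2\varepsilon_t^2/(1-l)$ in every round. Now \eqref{eq:energy}, with $\theta=\theta^*$ and $r=1$, yields
\[
\sum_te_t^2\le8\Lambda+\frac{16}{1-l}\sum_t\varepsilon_t^2 .
\]
By \eqref{eq:explore}, \eqref{eq:greedy} and \eqref{eq:pay}, every round has $x_t\le2(\varepsilon_t+|e_t|)/(1-l)$ and $\Delta_t\le x_t+\varepsilon_t+|e_t|$. The Cauchy--Schwarz inequality gives
\[
R(T)+C(T)\le c\,(1-l)^{-3/2}\sqrt{d^3MT\log^3(dT)} .
\]
Finally $(1-l)^{-3/2}\le ce^{c\psi(l)}$, and the supplementary material shows that
\begin{equation}\label{eq:M}
M\le36d\,e^{c\,d\,\psi(l)} .
\end{equation}
Substituting these two estimates proves the theorem.
\end{proof}

The exponential factor is necessary, even with one fixed menu and drift functions that never change.

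\begin{theorem}\label{thm:exp}
Let $0<l\le1$, and suppose that $K=\lfloor\exp(l^2(d-1)/256)\rfloor\ge16$. For every $T$ there is a fixed menu of $K+1$ arms on which every algorithm has
\[
\E(R(T))\ge c\,\min\big\{T,\ \sqrt{KT}/d\big\}
\]
for some instance with Gaussian noise and time-invariant concave drift functions.
\end{theorem}

\begin{proof}
Let $\epsilon=l/8$. By Hoeffding's inequality and a union bound over pairs of normalized random sign vectors, there are unit vectors $v_1,\dots,v_K\in\R^{d-1}$ with $|\ip{v_i}{v_j}|\le\epsilon$ for $i\ne j$. Let the noise have variance $\sigma^2=1/(288d\log K)$, and put $h=\min\{\frac12,\sigma\sqrt{K/T}\}$.

Risky arm $j$ has feature $h(1,v_j)$ and offset $0$. The safe arm has feature $0$ and offset $h/4$. In instance $i$, let $\theta^*=\frac12(-\epsilon,v_i)$. Then $\mu(i)\in[7h/16,h/2]$, and $\mu(j)\in[-\epsilon h,0]$ for $j\ne i$. Risky arm $j\ne i$ has drift function $\min\{lx,-\mu(j)\}$. Arm $i$ and the safe arm have no drift.

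We compare this instance with two auxiliary feedback laws that have the same noise. Under $\mathbb P_0$, the mean feedback is $0$ on all risky arms and $h/4$ on the safe arm. The law $\mathbb P_i$ differs only in that arm $i$ has mean feedback $\mu(i)$. Whenever $\|\hat\theta_t\|\le1/12$, all risky ratings are at most $h/8$. A risky pull then costs at least $h/8$, and the drift raises the mean feedback of each $j\ne i$ to exactly $0$. So the event
\[
F_i=\{\|\hat\theta_t\|\le1/12\text{ for all }t\le T,\text{ and arm $i$ is pulled at most $T/2$ times}\}
\]
has the same probability in instance $i$ as under $\mathbb P_i$.

Under $\mathbb P_0$ we have $\hat\theta_t=V_t^{-1}\sum_{s<t}\xi_s\phi_s$. Also $\log\det V_t\le d\log(1+2h^2T/d)\le d\log(1+K)$. By Fact~\ref{fact:self}, with probability at least $7/8$, for all $t\le T$,
\[
\|\hat\theta_t\|^2\le\|\hat\theta_t\|_{V_t}^2\le\sigma^2\big(d\log(1+K)+2\log8\big)\le2\sigma^2d\log K=\frac1{144}.
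\]
Choose $i$ whose expected number of pulls under $\mathbb P_0$ is at most $T/K$. Markov's inequality gives $\mathbb P_0(F_i)\ge\frac78-\frac2K\ge\frac34$. Moreover $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac TK\cdot\frac{h^2}{8\sigma^2}\le\frac18$. By Pinsker's inequality, $\mathbb P_i(F_i)\ge\frac12$.

Every other arm is worse than arm $i$ by at least $3h/16$. Hence $\E(R(T))\ge3hT/64$ in instance $i$. The claim follows from $\log K\le d$.
\end{proof}

\subsection{Oblivious menus}

In Theorem~\ref{thm:main}(i), an arm is withdrawn as soon as its rating rises. Oblivious menus cannot react in this way. The principal can then commit to a random guess of $\theta^*$, and push the ratings in one direction for long enough to obtain unpaid feedback.

\begin{theorem}\label{thm:obl}
For every $d$ and every $l<\infty$, there is a randomized algorithm with $\E(R(T)+C(T))=o(T)$, uniformly over instances with oblivious menus.
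\end{theorem}

\begin{proof}
Fix $0<\tau\le1/2$ and a finite $\tau$-net $\mathcal N$ of $\B$. Implied constants may depend on $d$, $l$ and $\tau$. Divide time into $J=\lceil d|\mathcal N|/\tau\rceil$ blocks, each of length at most $\lceil T/J\rceil$.

At the start of a block, draw $\vartheta$ uniformly from $\mathcal N$. Set the quota $H=1+4\tau^{-2}(3\Lambda+128l^2n)$, where $n$ is the number of earlier exploration rounds. In round $t$, let $a$ maximize $\mu_\vartheta$ on $A_t$. Explore $a$ if $\mu_\vartheta(a)>\bar\mu_t(G_t)+2\tau$ and the block has had fewer than $H$ exploration rounds. Otherwise select $G_t$.

Since $J$ does not depend on $T$, there are $\mathcal O(\log^2T)$ exploration rounds in all. So $C(T)=\mathcal O(\log^2T)$. By \eqref{eq:crude}, there is a deterministic $\overline W=\mathcal O(\log^2T)$ that bounds both $\max_tW_t$ and $\sum_te_t^2$ on the good event.

Call a block \emph{lucky} if $\vartheta$ equals a fixed net point within $\tau$ of $\theta^*$. In a lucky block, exploration rounds have $e_t\le-\tau$, so the last sum in \eqref{eq:energy} vanishes on the block. By \eqref{eq:energy} and \eqref{eq:crude}, the block has at most $H-1$ exploration rounds, and the quota never binds. It follows that $\Delta_t\le3\tau+|e_t|$ throughout the block. In particular, all but $\overline W/\tau^2$ of its rounds pull a $4\tau$-optimal arm.

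In a block starting at time $r$, call round $t$ \emph{hard} if every $4\tau$-optimal arm $a\in A_t$ has $\|\phi_a\|^2_{V_r^{-1}}>\tau^2/\overline W$. Call the block hard if it has at least $\tau T/J$ hard rounds. On the good event, for large $T$, a block that is both hard and lucky multiplies $\det V$ by at least
\[
1+\sum_{t\text{ in the block}}\|\phi_t\|^2_{V_r^{-1}}\ge1+\Big(\frac{\tau T}J-\frac{\overline W}{\tau^2}\Big)\frac{\tau^2}{\overline W}\ge\sqrt{1+T}.
\]
Since $\det V_{T+1}\le(1+T)^d$, there are at most $2d$ such blocks.

Because the menus are oblivious, whether a block is hard is determined before its $\vartheta$ is drawn. The expected number of hard blocks is therefore at most $|\mathcal N|(2d+2J/T)\le3\tau J$. So the expected number of hard rounds is at most $4\tau T+\mathcal O(1)$.

In a round that is not hard, some $4\tau$-optimal arm $a$ has rating error at most $\sqrt{W_t}\,\|\phi_a\|_{V_t^{-1}}\le\tau$. If the round is greedy, this gives $\Delta_t\le5\tau+|e_t|$. Altogether $\E(R(T))\le21\tau T+\mathcal O(\sqrt T\log T)$. Letting $\tau$ tend to $0$ slowly enough completes the proof.
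\end{proof}

\subsection{Discussion of Results}

Theorems~\ref{thm:sqrt} and~\ref{thm:exp} match up to a constant and the factor $\log\frac1{l(1-l)}$ in the exponent. The price of drift is polynomial in $d$ when $l=\mathcal O(1/\sqrt d)$. It is superpolynomial when $l^2d/\log d\to\infty$, and it is $e^{\Theta(d)}$ for each fixed $l\in(0,1)$. With independent arms the price is at most $(l+1)^2$ \cite{drift}. Features thus make drift expensive long before they make learning impossible.

The lower bounds do not come from the rule that fixes the payment. Their drift functions are saturated at the minimum payment, so paying more for a risky arm would not help. The proof of Theorem~\ref{thm:main}(i) also applies to any method by which the players compute $\hat\theta_t$ from the history.

Offsets account for at most one dimension in the threshold. The upper bounds include the case of zero offsets. In Theorem~\ref{thm:main}(i), the safe arm can instead be given its own coordinate, with $\theta^*=(v_i,\rho')/\sqrt2$ and $\rho<\rho'<1$. Offering it alone for a constant number of rounds raises its rating above $\rho/\sqrt2$, and the argument continues as before.

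Our algorithms need an upper bound on $l$, which the UCB policy of \cite{drift} does not. We make no claim of computational efficiency.

\section{Numerical Example}

We evaluate the theorems at $l=1.1$, the largest coefficient in the experiments of \cite{drift}. With adaptive menus, sublinear regret and compensation are possible exactly for $d\le10$. The rate $\widetilde{\mathcal O}(\sqrt T)$ is already impossible for $d\ge6$. For $d=21$, Theorem~\ref{thm:main}(i) has $\rho=20/21$, and it forces regret at least $T/462$ without any noise.

\section{Conclusion}

We have determined when compensation can sustain exploration if players generalize across arms and payments inflate their feedback. With adaptive menus the critical drift coefficient is $1+1/d$, and with oblivious menus there is none. Below $l=1$ the square-root rate survives, at a price exponential in $l^2d$ up to a logarithmic factor in the exponent. Two questions about rates remain open. One is the optimal exponent of $T$ for $1\le l\le1+1/d$, and in particular whether $1+\frac1{2d-1}$ is the exact limit of square-root regret. The other is the optimal rate for oblivious menus when $l\ge1$.

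\section*{Supplementary Material}

\begin{fact}[Minkowski's centroid inequality; see \cite{schneider}]\label{fact:centroid}
Let $S\subset\R^d$ be nonempty, compact and convex, and let $\theta^\circ$ be its centroid within its affine hull. Every affine function $g$ satisfies
\[
g(\theta^\circ)\ge\max_Sg-\frac d{d+1}\Big(\max_Sg-\min_Sg\Big).
\]
\end{fact}

\begin{fact}[Theorem 1 of \cite{aps}]\label{fact:self}
Suppose each $\phi_s$ is determined before $\xi_s$, and $\xi_s$ is conditionally centered and $\sigma$-sub-Gaussian. For $0<p<1$, with probability at least $1-p$, for all $t$,
\[
\Big\|\sum_{s<t}\xi_s\phi_s\Big\|_{V_t^{-1}}^2\le\sigma^2\big(\log\det V_t+2\log(1/p)\big).
\]
\end{fact}

\begin{proof}[\bf Proof of Lemma \ref{lem:good}]
The bound on the noise fails with probability at most $2T^{-3/2}\le1/T$. Since $0\le b_s\le lx_s$, we have $\omega_s(\mu(I_s)-y_s)\le lx_s(-\omega_s)_+-\omega_s\xi_s$. So it suffices to show that $\sum_{s=r}^q(-\omega_s\xi_s-\omega_s^2/4)\le\beta$ for all $\omega$, $r$ and $q$.

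Take a $1/T$-net of $2\B$ with at most $(1+4T)^d\le T^{2d}$ points. For a net point, each weight $\omega'_s$ is determined before $\xi_s$. Hence $\exp\big(\frac14\sum_{s=r}^q(-\omega_s'\xi_s-(\omega_s')^2/8)\big)$ has expectation at most $1$. There are at most $T^{2d+3}$ choices of a net point, a type of weight and an interval. By Markov's inequality, with probability at least $1-1/T$ all the corresponding sums satisfy
\[
\sum_{s=r}^q\big(-\omega'_s\xi_s-(\omega_s')^2/8\big)\le4(2d+4)\log T\le24d\log T .
\]
Both types of weight are $1$-Lipschitz in $u$. So every $\omega$ is within $1/T$ of some $\omega'$ in each coordinate, and
\[
-\omega_s\xi_s-\frac{\omega_s^2}4\le-\omega_s'\xi_s-\frac{(\omega_s')^2}8+\frac{|\xi_s|}T+\frac1{4T^2}.
\]
The last two terms sum to at most $\sqrt{5\log T}+1\le3\log T$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:energy}]
In this proof write $e_s=e_s(\theta)$, and let $z_s=y_s-\mu_\theta(I_s)$. We have $V_{s+1}(\hat\theta_{s+1}-\theta)=V_s(\hat\theta_s-\theta)+z_s\phi_s$. The Sherman--Morrison formula gives
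\begin{equation}\label{eq:rls}
W_{s+1}(\theta)-W_s(\theta)=2z_se_s+w_sz_s^2-\frac{(e_s+w_sz_s)^2}{1+w_s}=\frac{w_sz_s^2+2z_se_s-e_s^2}{1+w_s}.
\end{equation}
All sums below run over $r\le s<t$. Test \eqref{eq:test}, with $\omega_s^{2,\theta}=-e_s/(1+w_s)$, implies
\[
\sum\frac{2z_se_s}{1+w_s}\le2l\sum x_s(e_s)_++\frac12\sum\frac{e_s^2}{1+w_s}+2\beta .
\]
Also $|z_s|\le2+4l+\sqrt{5\log T}$, and
\[
\sum\frac{w_s}{1+w_s}\le\sum\log(1+w_s)\le\log\det V_{T+1}\le d\log(1+T).
\]
Summing \eqref{eq:rls} and using $w_s\le1$ proves \eqref{eq:energy}. For \eqref{eq:crude}, take $r=1$, and use $W_1(\theta)\le1$ and $2lx_s(e_s)_+\le e_s^2/8+8l^2x_s^2$.
\end{proof}

Lemma~\ref{lem:width} rests on the following deterministic statement.

\begin{lemma}\label{lem:tri}
Let $\kappa>1$ and $L\ge1$. Suppose $u_1,\dots,u_n\in2\B$ and $z_1,\dots,z_n\in L\B$ satisfy $|\ip{u_j}{z_j}|>\kappa$ for all $j$, and $|\ip{u_j}{z_i}|\le1$ for all $i<j$. Then $n\le7d\,M(d,\kappa)\log(2L)$.
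\end{lemma}

\begin{proof}
Write $M=M(d,\kappa)=\kappa^{2k}$ and $D=\binom{d+k-1}k$, so that $M>5k^2D\ge5$.

Start with $H=\mathrm{Id}/4$ and process the indices in order. If $\|z_j\|^2_{H^{-1}}>4d$, call $j$ a \emph{reset} and replace $H$ by $(dH+z_jz_j^\top)/(d+1)$. A reset multiplies $\det H$ by more than $5(\frac d{d+1})^d>5/e$. Since always $H\preceq L^2\,\mathrm{Id}$, there are at most $4d\log(2L)$ resets. When index $j$ is reached, $H$ is a convex combination of $\mathrm{Id}/4$ and matrices $z_iz_i^\top$ with $i<j$. Thus $\|u_j\|_H\le1$.

Suppose there were $m=\lceil M\rceil\le1.2M$ consecutive indices without a reset. Number them $1,\dots,m$. Replacing $u_j$ by $H^{1/2}u_j$ and $z_j$ by $H^{-1/2}z_j$, we may assume that $\|u_j\|\le1$ and $\|z_j\|^2\le4d$. The tensors $Z_j=z_j^{\otimes k}$ and $u_j^{\otimes k}$ lie in the $D$-dimensional space of symmetric tensors. On this space put $\Sigma_j=M\,\mathrm{Id}+\sum_{i<j}Z_iZ_i^\top$. Then
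\[
\|u_j^{\otimes k}\|^2_{\Sigma_j}\le M+(j-1)\le2M,\qquad \ip{u_j^{\otimes k}}{Z_j}^2>M .
\]
By the Cauchy--Schwarz inequality, $\|Z_j\|^2_{\Sigma_j^{-1}}\ge1/2$. Bounding the determinant by the trace, and using $D\ge d^k/k!$, we obtain
\[
M\log\frac32\le\log\frac{\det\Sigma_{m+1}}{\det\Sigma_1}\le D\log\Big(1+\frac{m(4d)^k}{MD}\Big)\le D\log(1+1.2\cdot4^kk!)\le Dk\log(6k)\le2k^2D .
\]
This contradicts $M>5k^2D$, because $\log\frac32>0.4$. Hence $n\le(4d\log(2L)+1)(M+1)\le7dM\log(2L)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:width}]
Let $\theta,\theta'\in\Theta_t$, and put $u=\theta-\theta'$ and $\omega=\omega^{1,u}$. Add test \eqref{eq:test} for $\theta$ with weights $\omega$ to the test for $\theta'$ with weights $\omega^{1,-u}=-\omega$. This gives
\[
\sum_{s<t}\big(\omega_s\ip u{\phi_s}-lx_s|\omega_s|\big)\le\frac12\sum_{s<t}\omega_s^2+2\beta .
\]
Each term on the left equals $\omega_s^2$. Therefore
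\begin{equation}\label{eq:pair}
\sum_{s<t}\big(|\ip u{\phi_s}|-lx_s\big)_+^2\le4\beta .
\end{equation}

For each round $t$ counted in the lemma, choose $u_t\in\Theta_t-\Theta_t$ with $\ip{u_t}{\phi_t}=\delta_t$. Put $z_t=\phi_t/(lx_t+\varepsilon/\kappa)$, so that $\ip{u_t}{z_t}>\kappa$. By \eqref{eq:pair}, at most $4\beta\kappa^2/\varepsilon^2$ earlier counted rounds $s$ have $|\ip{u_t}{z_s}|>1$.

Color the counted rounds in order, giving $t$ a color different from those of all such $s$. This needs at most $1+4\beta\kappa^2/\varepsilon^2\le5\beta\kappa^2/\varepsilon^2$ colors. Each color class satisfies the hypotheses of Lemma~\ref{lem:tri} with $L=2\kappa/\varepsilon$, and the bound follows.
\end{proof}

\noindent\textbf{Details of inequality \eqref{eq:M}.}
If $\kappa=6\sqrt d$, then $k=1$ is admissible in the definition of $M$, and $M=36d$. Otherwise $\kappa=\frac{1+l}{2l}\in[\frac1{2l},\frac1l]$, and there are two cases. In both we use $5n^2\le5^n$ for integers $n\ge1$.

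Suppose $6\le\kappa<6\sqrt d$, and take $k=\lceil28d/\kappa^2\rceil$. Then
\[
5k^2\tbinom{d+k-1}k\le\big(5e(1+d/k)\big)^k\le(14+\kappa^2/2)^k<\kappa^{2k}.
\]
Hence $M\le\kappa^{2+56d/\kappa^2}\le36d\exp\big(224\,dl^2\log(1/l)\big)$.

Suppose $\kappa<6$, so that $l>1/11$. Let $j$ be the least positive integer with $\kappa^{2j}>28j^3$, and take $k=jd$. Then
\[
5k^2\tbinom{d+k-1}k\le\big(5ej^2(1+j)\big)^d\le(28j^3)^d<\kappa^{2k}.
\]
By minimality, $\kappa^{2j}\le36\cdot28j^3$. Since $\kappa^{2j}\ge(2j\log\kappa)^4/24$ and $\kappa-1\ge(1-l)/2$, we have $j\le c(1-l)^{-4}$. Hence $M\le(c/(1-l))^{12d}\le e^{c\,d\,\psi(l)}$. \qed

\end{document}
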